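# The Price of Decorrelation: Tight Complexity Bounds for Adaptive Gradient Algorithms under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive step size is *decorrelated* if it is chosen before the stochastic gradient that it multiplies is drawn. Crawshaw and Liu (2025) proved that two decorrelated variants of AdaGrad have complexity at least quadratic in the initial gap $\Delta$ and the smoothness constants under $(L_0,L_1)$-smoothness. We determine how far such bounds extend when the preconditioner and the batch size are arbitrary randomized functions of the past.

Under bounded variance, the best decorrelated diagonal preconditioner needs
$$\Theta\left(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4\log^2(1+\Delta L_1^2/L_0)}\right)$$
samples to find an $\epsilon$-stationary point with constant probability. A single instance is hard for the whole class, and constant step size SGD attains the bound.

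Under almost surely affine noise with multiplicative constant $\sigma_2\ge1$, the optimal in-expectation complexity of zero-respecting decorrelated algorithms is
$$2^{(1/2+o(1))\,\Delta L_1/\epsilon},$$
already in dimension four. Both the constant $1/2$ and the threshold $\sigma_2=1$ are sharp. In both settings, a step size that depends on the current gradient recovers the rate of the smooth case.

## 1 Introduction

The step size of an adaptive optimizer is usually computed from the same stochastic gradient that it multiplies. This biases the update and complicates the analysis. A common remedy is to compute the step size from earlier gradients (Li and Orabona, 2019) or from an independent sample (Yang et al., 2024). For $L$-smooth objectives the remedy costs nothing in the worst case, since SGD is itself decorrelated and is optimal (Arjevani et al., 2023).

Under $(L_0,L_1)$-smoothness, or relaxed smoothness (Zhang et al., 2020b), the curvature may grow with the gradient norm. In this setting Crawshaw and Liu (2025) showed that Decorrelated AdaGrad-Norm needs $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ samples, and they left open whether decorrelation changes the complexity of AdaGrad. Their bounds for decorrelated algorithms use the specific form of the AdaGrad denominator. Their only bound for arbitrary step size rules concerns rules that see the current gradient and nothing else. We study the complementary class, in which a rule sees everything except the current gradient.

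> ***What is the best complexity achievable under relaxed smoothness by a step size that depends arbitrarily on the past, but not on the present?***

The answer depends on the noise assumption, and it ranges from the smooth rate to an exponential one. See Table 1.

**Table 1.** Leading term of the sample complexity as $\epsilon\to0$. Here $\kappa=\Delta L_1^2/L_0\ge1$. A star marks bounds with failure probability $\delta$. The other bounds are in expectation.

| Algorithm | Complexity | Stochasticity |
|---|---|---|
| Minibatch normalized SGD (Liang and Luo, 2026) | $\Theta\left(\frac{\Delta L_0\sigma^2}{\epsilon^4}\right)$ | (Bounded-Var) |
| SGD, non-increasing schedule (Fatkhullin et al., 2025) | $\Omega\left(\frac{\Delta L_0\sigma^2}{\delta\epsilon^4}\right)^*$ | (Bounded-Var) |
| Decorrelated AdaGrad-Norm (Crawshaw and Liu, 2025) | $\Omega\left(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}\right)$ | (Bounded-Noise) |
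| **Any diagonal decorrelated algorithm (Theorem 1)** | $\Omega\left(\frac{\Delta^2L_1^2\sigma^2}{\delta\epsilon^4\log^2(5\kappa/\delta)}\right)^*$ | (Bounded-Var) |
| **SGD (Theorem 2)** | $O\left(\frac{\Delta^2L_1^2\sigma^2}{\delta\epsilon^4\log^2(1+\kappa)}\right)^*$ | (Bounded-Var) |
| **Best zero-respecting decorrelated algorithm (Theorems 3, 4)** | $2^{(1/2+o(1))\Delta L_1/\epsilon}$ | (Affine-Noise), $\sigma_2\ge1$ |
| Delayed clipping (Proposition 1) | $O\left(\frac{\Delta L_0\sigma_1^2}{\epsilon^4}\right)$ | (Affine-Noise), $\sigma_2<1$ |

We make three contributions.

1. Theorem 1 extends the quadratic lower bound, under bounded variance, to every decorrelated scalar step size and diagonal preconditioner. It holds even if the algorithm knows the objective. Theorem 2 shows that SGD matches it up to a universal constant at any fixed confidence level.
2. Theorem 3 gives an exponential in-expectation lower bound under almost surely affine noise. It also covers non-diagonal preconditioners, provided that they are zero-respecting.
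3. Theorem 4 attains the exponent of Theorem 3, and Proposition 1 shows that neither lower bound survives under almost surely affine noise with $\sigma_2<1$.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat bounded variance and affine noise, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Relaxed Smoothness.** Gradient clipping attains the smooth rate under bounded noise (Zhang et al., 2020a). Under bounded variance, Liang and Luo (2026) determined the minimax complexity over all algorithms and showed that minibatch normalized SGD attains it. Any larger lower bound must therefore restrict the algorithm. Li et al. (2023) analyzed plain SGD with a stopping time and obtained a bound proportional to $\delta^{-4}\epsilon^{-4}$. Theorem 2 sharpens their approach.

**Adaptive Gradient Methods.** Faw et al. (2023) and Wang et al. (2023) analyzed AdaGrad-Norm under relaxed smoothness. Yang et al. (2024) normalized by an independent sample and proved an $O(\epsilon^{-4})$ bound under almost surely affine noise with $\sigma_2<1$. Proposition 1 is a variant of their result, included to locate the threshold. Theorem 3 shows that the restriction $\sigma_2<1$ is necessary for any such guarantee in expectation.

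**Lower Bounds.** Apart from Crawshaw and Liu (2025), the closest work to Theorem 1 is Fatkhullin et al. (2025). They use a rare jump onto a long slope to bound SGD with deterministic non-increasing step sizes on $L$-smooth functions. We borrow the rare jump, but must handle algorithms that see it and react. Chezhegov et al. (2025) proved polynomial dependence on $1/\delta$ for versions of AdaGrad and Adam, including delayed ones. Our construction also uses the chain of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). Fazla et al. (2026) switch on such a chain far from the initial point, in a different noise model.

Concerning Theorem 3, Faw et al. (2023) used multiplicative noise to mislead clipped and normalized SGD. Hübler et al. (2024) proved a bound exponential in $L_1$ for normalized momentum methods that do not know $L_1$. Our bound is exponential in $1/\epsilon$, with all parameters known. The principle that doubly exponential growth on an exponentially rare event destroys moments is familiar from Euler schemes for stochastic differential equations (Hutzenthaler et al., 2011).

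## 3 Problem Statement

### 3.1 Optimization Objectives

We use the model of Crawshaw and Liu (2025). An instance consists of $f:\mathbb R^d\to\mathbb R$ and a stochastic gradient $g(x,\xi)$, with a fresh independent $\xi$ for every query.

**Assumption 1.** The function $f$ is continuously differentiable, $f(0)-\inf f\le\Delta$, and $\mathbb E\,g(x,\xi)=\nabla f(x)$. Whenever $\|x-y\|\le1/L_1$,
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

**Assumption 2.** One of the following holds for all $x$.

- (Affine-Noise): $\|g(x,\xi)-\nabla f(x)\|\le\sigma_1+\sigma_2\|\nabla f(x)\|$ almost surely.
- (Affine-Var): $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma_1^2+\sigma_2^2\|\nabla f(x)\|^2$.

The special cases with $\sigma_1=\sigma$ and $\sigma_2=0$ are called (Bounded-Noise) and (Bounded-Var). We write $\mathcal F_{\rm aff}$ and $\mathcal F_{\rm var}$ for the instances, in any dimension, that satisfy Assumption 1 with (Affine-Noise) and (Bounded-Var) respectively.

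### 3.2 Optimization Algorithms

A **decorrelated algorithm** starts at $x_0=0$. In round $t$ it chooses a batch size $b_t\ge1$ and a real matrix $P_t$, as measurable functions of a random seed and all samples from earlier rounds. It then draws $b_t$ samples at $x_t$, with mean $g_t$, and sets
$$x_{t+1}=x_t-P_tg_t.\tag{1}$$
It may depend on $d$, $\epsilon$, $\delta$ and all problem parameters. We impose no sign, size or monotonicity condition on $P_t$.

The algorithm is **diagonal** if every $P_t$ is diagonal. It is **zero-respecting** if a coordinate of the iterate stays zero as long as that coordinate has been zero in every sample. Diagonal algorithms are zero-respecting.

Diagonal examples include SGD with any step size and batch size schedules, Decorrelated AdaGrad, Decorrelated AdaGrad-Norm, and delayed RMSProp. Normalizing by an independent sample is also included, since that sample can be drawn in a round with $P_t=0$. Delayed full-matrix AdaGrad is zero-respecting.

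### 3.3 Complexity

Let $y_0,y_1,\dots$ list the query points, so that $x_t$ appears $b_t$ times. The point $y_s$ is determined by the seed and the first $s$ samples. With $\min\emptyset=\infty$, define
$$\mathcal T(A,\mathcal F,\epsilon)=\sup_{\mathcal F}\min\Big\{T:\min_{s<T}\mathbb E\|\nabla f(y_s)\|<\epsilon\Big\},$$
$$\mathcal T(A,\mathcal F,\epsilon,\delta)=\sup_{\mathcal F}\min\Big\{T:\Pr\Big(\min_{s<T}\|\nabla f(y_s)\|<\epsilon\Big)>1-\delta\Big\}.$$
Throughout,
$$\kappa=\Delta L_1^2/L_0,\qquad K=\Delta L_1/\epsilon.$$

Our baseline is minibatch normalized SGD. It has the form (1), except that its scalar step size depends on $g_t$. For $\epsilon\le L_0/L_1$ and $\kappa\ge1$, its in-expectation complexity under either noise assumption is
$$O\left(\frac{\Delta L_0}{\epsilon^2}\Big(1+\sigma_2^2+\frac{\sigma_1^2}{\epsilon^2}\Big)\right).\tag{2}$$
Appendix E recalls the standard proof.

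**Normalization.** Replacing $f$ by $L_1^2f(\cdot/L_1)/L_0$ makes $L_0=L_1=1$. It replaces $\Delta$ by $\kappa$, multiplies $\epsilon,\sigma,\sigma_1$ by $L_1/L_0$, and preserves $K$, $\sigma_2$ and the algorithm classes. *All lemmas, outlines and proofs use these units.* We write $\Lambda(x)=1+\|\nabla f(x)\|$, $\mu_t=\|\nabla f(x_t)\|$ and $\Lambda_t=1+\mu_t$. The symbols $\mathbb E_t$ and $\Pr_t$ condition on the seed and the rounds before $t$.

## 4 Bounded Variance

**Theorem 1.** *Let $\kappa\ge1$, $0<\delta\le1/4$ and $0<\epsilon\le10^{-7}\min\{\sigma,L_0/L_1\}$. Every diagonal decorrelated algorithm $A$ satisfies*
$$\mathcal T(A,\mathcal F_{\rm var},\epsilon,\delta)\ge\Omega\left(\frac{\Delta^2L_1^2\sigma^2}{\delta\,\epsilon^4\log^2(5\kappa/\delta)}\right).$$
*The hard instance does not depend on $A$.*

**Theorem 2.** *Let $\kappa\ge1$, $0<\delta<1$ and $0<\epsilon\le L_0/L_1$. Under Assumption 1 and (Affine-Var), SGD with batch size one and a suitable constant step size finds an $\epsilon$-stationary point with probability greater than $1-\delta$ within*
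$$O\left(\frac{\Delta^2L_1^2\big(\sigma_1^2+(1+\sigma_2^2)\kappa\epsilon^2\big)}{\delta\,\epsilon^4\log^2(1+\kappa)}\right)$$
*steps.*

The proofs are in Appendices A and B. We note four consequences.

**(1)** If also $\epsilon\le\sigma/\sqrt\kappa$, the two bounds match up to constants for every fixed $\delta\le 1/4$, and more generally for $\delta\ge(1+\kappa)^{-O(1)}$. In this regime, **no diagonal use of past gradients improves on a tuned constant step size**.

**(2)** For fixed $\delta$, the bound (2) and Markov's inequality give complexity $O(\Delta L_0\sigma^2\epsilon^{-4})$ for normalized SGD. Decorrelation loses a factor of order $\kappa/\log^2(1+\kappa)$ against this rate.

**(3)** Since the instance is fixed, the algorithm may know it. The lower bound thus covers step sizes computed from exact function values, gradients or Hessians, including the idealized choice $1/(L_0+L_1\|\nabla f(x_t)\|)$.

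**(4)** The theorems are stated in probability because, under (Bounded-Var), the in-expectation complexity of every decorrelated algorithm is infinite. The short argument is at the end of Appendix A.

### 4.1 Proof Outline

Set
$$\ell=500\epsilon,\quad H=\frac{25\Delta^2}{\delta^2},\quad R=12\ln H,\quad N=\Big\lfloor\frac{\Delta}{6000\epsilon^2}\Big\rfloor,\quad M=\Big\lfloor\frac{H}{6000\epsilon^2}\Big\rfloor.$$

**A plateau with no return.** We place a chain of length $N$ inside a box. Relaxed smoothness lets the objective rise by $H$ within distance $R$ of the box. On the resulting plateau, the gradient in the original coordinates vanishes and a much longer chain becomes active.

**Lemma 1.** *There is a function $f(u,z)$ on $\mathbb R^N\times\mathbb R^M$ that satisfies the gap and smoothness conditions of Assumption 1 and has the following properties.*

*(a) If $u_N=z_M=0$, then $\|\nabla f(u,z)\|\ge\epsilon$.*

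*(b) If $\|u\|_\infty\ge R$, then $\nabla_uf(u,z)=0$.*

*(c) If $|u_i|\le\ell/2$, then $|\partial_{u_i}f|\le2\epsilon$. If in addition $i\ge2$ and $|u_{i-1}|\le\ell/2$, then $\partial_{u_i}f=0$. The same holds for $z$.*

**Progress carries risk.** We add noise with a truncated $1/r$ tail to the coordinate that must move next. The algorithm cannot move that coordinate without multiplying the noise by the same step size. With this tail, the probability of landing on the plateau is at least proportional to the expected progress, whatever the step size and batch size. The only exception is a step so small that the truncation protects it, and such steps are slow.

**Lemma 2.** *Let $T=\lfloor(N-1)^2\sigma^2/(512R^2\delta)\rfloor$. The function of Lemma 1 has an unbiased oracle with variance at most $\sigma^2$ such that every diagonal decorrelated algorithm satisfies*
$$\Pr(\text{some }y_s,\ s<T,\text{ has }u_N\ne0)\le1-2\delta,$$
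$$\Pr(\text{some }y_s,\ s<T,\text{ has }z_M\ne0)\le\delta.$$

By Lemma 1(a), the first $T$ queries succeed with probability at most $1-\delta$. Since $N-1=\Omega(\Delta/\epsilon^2)$ and $R=24\ln(5\Delta/\delta)$, Theorem 1 follows.

## 5 Affine Noise

Under (Affine-Noise), the noise is bounded at every point. Nevertheless, decorrelation now has an exponential cost.

**Theorem 3.** *Let $\sigma_2\ge1$, $K\ge16$ and $0<\epsilon\le\min\{\sigma_1/28,\ L_0/(200L_1)\}$. Every zero-respecting decorrelated algorithm $A$ satisfies*
$$\mathcal T(A,\mathcal F_{\rm aff},\epsilon)\ge\frac{2^{K/2}}{12\sqrt K}.$$
*The hard instance is one of two instances on $\mathbb R^4$ that do not depend on $A$.*

**Theorem 4.** *For all $\sigma_1,\sigma_2\ge0$ and $K\ge1$, there is a decorrelated algorithm $A$ with scalar step sizes and batch size one such that*
$$\mathcal T(A,\mathcal F_{\rm aff},\epsilon)\le CK^8\,2^{K/2},$$
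*where $C$ depends only on $\Delta,L_0,L_1,\sigma_1,\sigma_2$.*

**Proposition 1.** *If $\sigma_2<1$ and $\epsilon\le L_0/L_1$, there is a decorrelated algorithm $A$ with scalar step sizes and batch size one such that*
$$\mathcal T(A,\mathcal F_{\rm aff},\epsilon)\le O\left(1+\frac{\Delta L_0\sigma_1^2}{\epsilon^4}+\frac{\Delta(L_0+L_1\sigma_1)}{(1-\sigma_2)\epsilon^2}\right).$$

The proofs are in Appendices C and D.

**(1)** For fixed problem parameters with $\sigma_1>0$ and $\sigma_2\ge1$, the optimum over zero-respecting decorrelated algorithms satisfies
$$\log_2\inf_A\mathcal T(A,\mathcal F_{\rm aff},\epsilon)=\frac{\Delta L_1}{2\epsilon}+O\Big(\log\frac1\epsilon\Big).$$
By (2), **letting the step size depend on the current gradient reduces the complexity from exponential to $O(\epsilon^{-4})$**.

**(2)** The transition is exactly at $\sigma_2=1$, and this value belongs to the exponential side.

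**(3)** Proposition 1 includes (Bounded-Noise). Under that assumption, the quadratic bound of Crawshaw and Liu (2025) cannot be extended from AdaGrad to all decorrelated algorithms.

### 5.1 Proof Outline

**The exponent.** An algorithm must be willing to follow a slope of size about $\epsilon$ for a distance of about $K$. When $\sigma_2\ge1$, the oracle can report such a slope while the iterate actually climbs an exponential wall, where the true gradient reaches about $2^K$. An algorithm that finishes within $T$ samples must take a step of length at least $1/T$ near the end of the slope. It commits to that step size before seeing the next sample.

One sample of the true magnitude then moves the iterate by about $2^K/T$, to a point with gradient about $2^{2^K/T}$. The whole scenario has probability roughly $2^{-T}$. It therefore dominates the expectation unless $T^2\gtrsim2^K$.

**Controlling every time.** The definition of $\mathcal T$ takes a minimum over time, so the rare scenario must be complete before the typical run succeeds. We arrange this by symmetry. Write $\mathbb R^4$ as two blocks of two coordinates. Instance $f_1$ has the slope in block 1 and the wall in block 2, and $f_2$ has the roles reversed.

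Let $s_j$ be the time by which the algorithm, given exact gradients of the slope in block $j$, has reached its end with probability at least $1/(2K+2)$. Appendix C gives the exact definitions. Let $T=\lfloor2^{K/2}/(12\sqrt K)\rfloor$.

**Lemma 3.** *On instance $f_1$, we have $\mathbb E\|\nabla f_1(y_s)\|\ge\epsilon$ for all $s<\min\{s_1,T\}$.*

**Lemma 4.** *On instance $f_1$, we have $\mathbb E\|\nabla f_1(y_s)\|\ge1$ for all $s_2\le s<T$.*

If $s_2\le s_1$, the two lemmas cover every $s<T$. Otherwise their symmetric versions do so for $f_2$. This proves Theorem 3.

**The upper bound.** Theorem 4 uses SGD with step size about $2^{-K/2}$. It halts when a gradient average is small or when the iterate leaves the ball of radius $K+2$. Only one step can leave this ball, and that step has length $O(2^{K/2})$. Averages of about $2^{K/2}$ samples make failure unlikely enough to offset it.

## 6 Discussion and Conclusion

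Under relaxed smoothness, decorrelating the step size is harmless when a past sample surely bounds the size of the next one, as it does for $\sigma_2<1$. Under bounded variance, or affine noise with $\sigma_2\ge1$, it changes the optimal complexity. A lower bound for a decorrelated variant in these settings can therefore reflect decorrelation itself, and need not describe the original algorithm.

**Limitations.** The update (1) does not include momentum. Theorem 1 requires diagonal preconditioners and a large dimension, and it differs from Theorem 2 in the logarithmic factor when $\delta$ is superpolynomially small in $\kappa$. Theorem 3 is driven by very rare events, and Theorem 2 shows that the high-probability complexity of the same class is polynomial. Finally, the base 2 in Theorems 3 and 4 comes from the particular form of relaxed smoothness in Assumption 1.

## A Proof of Theorem 1

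Both lower bounds use functions $\Psi,\Phi$ that vanish near $-\infty$ and have derivatives
$$\Psi'(s)=\big(4-16|s-\tfrac34|\big)_+,\qquad\Phi'(s)=\min\{1,(2-|s|)_+\}.$$
Thus $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $0\le\Psi'\le4$ and $|\Psi''|\le16$. Also $0\le\Phi\le3$, $0\le\Phi'\le1$ and $|\Phi''|\le1$. Bounds on second derivatives are meant almost everywhere.

We also use a base 2 version of the exponential wall of Crawshaw and Liu (2025):
$$\psi(0)=0,\qquad\psi'(s)=\operatorname{sign}(s)(2^{|s|}-1),\qquad\psi''=(\ln2)(1+|\psi'|).$$

**Proof of Lemma 1.** For $w\in\mathbb R^n$, put $w_0=1$ and
$$C_n(w)=\sum_{i=1}^n\big[\Psi(-w_{i-1})\Phi(-w_i)-\Psi(w_{i-1})\Phi(w_i)\big].$$
Then
$$-\partial_iC_n(w)=\Psi(|w_{i-1}|)\Phi'(w_i)+\mathbf 1_{i<n}\Psi'(|w_i|)\Phi(\operatorname{sign}(w_i)w_{i+1}).$$
Both terms are nonnegative, and the following facts are immediate.

- $|C_n|\le3n$ and $|\partial_iC_n|\le13$. The Hessian is tridiagonal, with diagonal entries bounded by 49 and other entries by 4, so $\|\nabla^2C_n\|\le57$.
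- If $|w_i|\ge2$, then $\partial_iC_n=0$. If $|w_i|\le1/2$, then $|\partial_iC_n|=\Psi(|w_{i-1}|)$.
- If $w_n=0$, then the first $i$ with $|w_i|<1$ has $|\partial_iC_n|\ge1$.

Define
$$F(u)=2\epsilon\ell\,C_N(u/\ell),\quad G(z)=2\epsilon\ell\,C_M(z/\ell),\quad W(u,z)=2H+G(z)-F(u).$$
Then $|F|\le\Delta/2$, $|G|\le H/2$, and the Hessians of $F$ and $G$ have norm at most $1/4$. Since $H\ge\max\{400,\Delta\}$,
$$H\le W\le3H,\qquad\|\nabla W\|\le26\epsilon\sqrt{N+M}\le\tfrac12\sqrt H\le W/10.$$

Let $\rho(u)$ be the distance from $u$ to $[-2\ell,2\ell]^N$. Outside this box, $\nabla\rho$ is a unit vector supported on the coordinates with $|u_i|>2\ell$, and $\|\nabla^2\rho\|\le1/\rho$.

Let $\chi$ vanish on $(-\infty,5]$, be constant on $[5+2\omega,\infty)$, and satisfy
$$\chi'(5+s)=\frac{e^{\min\{s,\,2\omega-s\}/5}-1}{3H}\qquad(0\le s\le2\omega).$$
Its total increase is $\frac2{3H}(5e^{\omega/5}-5-\omega)$, which exceeds 1 at $\omega=5\ln H$. Choose $\omega\le5\ln H$ so that the increase equals 1. Note that $|\chi''|\le\frac15(\chi'+\frac1{3H})$. Finally, set
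$$f(u,z)=F(u)+\chi(\rho(u))\,W(u,z).$$

*Gap.* We have $f\ge F\ge-\Delta/2$ and $f(0)=F(0)\le\Delta/2$.

*Smoothness.* The gradient is locally Lipschitz, with
$$\nabla_uf=(1-\chi)\nabla F+\chi'W\nabla\rho,\qquad\nabla_zf=\chi\nabla G.\tag{3}$$
The vectors $\nabla F$ and $\nabla\rho$ have disjoint supports, so $\|\nabla f\|\ge\chi'W$. Using $\rho\ge5$ wherever $\chi'\ne0$, we obtain
$$\|\nabla^2f\|\le\tfrac14+2\chi'\|\nabla W\|+W\big(|\chi''|+\tfrac15\chi'\big)\le\tfrac9{20}+\tfrac35\chi'W\le(\ln2)\Lambda.$$
Lemma 5(d) gives relaxed smoothness.

*Properties (a) to (c).* If $u_N=z_M=0$, then (3) and the third fact give one partial derivative of size at least $2\epsilon(1-\chi)$ and another of size at least $2\epsilon\chi$. This proves (a). If $\|u\|_\infty\ge R$, then $\rho\ge R-2\ell\ge5+10\ln H$. Hence $\chi=1$ and $\chi'=0$, which proves (b). Part (c) follows from (3) and the second fact. ∎

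**Proof of Lemma 2.** Put
$$\beta=\frac{32R\delta}{N-1},\qquad\zeta=\frac{\sigma^2}{4\beta},\qquad q=\frac{8\epsilon^2}{\sigma^2}.$$
Then $T=\lfloor(N-1)\zeta/(4R)\rfloor$. We have $N-1\ge\Delta/(12000\epsilon^2)$. Since $\Delta/\delta\ge4$, we also have $R\delta/\Delta\le6\ln20<18$. Hence $\beta\le7\cdot10^6\epsilon^2\le\epsilon\le R$.

Let $Z$ be symmetric with $|Z|=\min\{\beta/U,\zeta\}$, where $U$ is uniform on $(0,1)$. Then $\Pr(|Z|\ge r)=\min\{1,\beta/r\}$ for $0<r\le\zeta$. Integrating this tail gives
$$\mathbb EZ^2\le2\beta\zeta=\sigma^2/2,\qquad\mathbb E\min\{\lambda^2Z^2,1\}\le2\lambda\beta\quad(\lambda\ge0).\tag{4}$$

*The oracle.* For a vector $w$, let $\operatorname{fr}(w)=1+\max\{i\ge1:|w_i|>\ell/2\}$, with $\max\emptyset=0$. The oracle makes two independent changes to $\nabla f(u,z)$.

1. If $\|u\|_\infty<R$ and $\operatorname{fr}(u)\le N$, it adds $Z$ to the $u$-coordinate with index $\operatorname{fr}(u)$.
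2. If $\operatorname{fr}(z)\le M$, it multiplies the $z$-coordinate with index $\operatorname{fr}(z)$ by $B/q$, where $B\sim\mathrm{Bernoulli}(q)$.

It is unbiased. By (4) and Lemma 1(c), its variance is at most $\sigma^2/2+4\epsilon^2/q=\sigma^2$. By Lemma 1(b), a diagonal algorithm never changes $u$ again once $\|u\|_\infty\ge R$.

*The second chain.* Let $k$ be the largest index of a nonzero coordinate of $z$, or zero if there is none. By Lemma 1(c), a partial derivative with index $j>k$ can be nonzero only if $j=k+1=\operatorname{fr}(z)$. So $k$ increases by at most one per round, and only if some sample in the round has $B=1$. Reaching $z_M\ne0$ requires at least $M$ such samples. Now
$$qT\le\frac{\epsilon^2N^2}{\delta}\le\frac{\Delta^2}{6000^2\epsilon^2\delta}\le\delta M,$$
so Markov's inequality proves the second claim.

*A potential for the first chain.* Let $i_t$ be the smallest $i$ such that $|u_{s,i}|\le\ell/2$ for all rounds $s\le t$. Let $\nu$ be the first round $t$ at which
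$$\|u_t\|_\infty\ge R,\quad\text{or}\quad i_t=N,\quad\text{or}\quad b_0+\dots+b_t>T.$$
Then $\nu\le T$, and the event $\{t<\nu\}$ is determined before the samples of round $t$ are drawn.

For $t<\nu$, induction shows that the coordinates $j>i_t$ are zero in both $u_t$ and $u_{t+1}$. Indeed, their partial derivatives vanish by Lemma 1(c), and they receive no noise because $\operatorname{fr}(u_t)\le i_t$. In particular $i_{t+1}\le i_t+1$.

Put $\vartheta(s)=\min\{s^2,1\}$ and $V_t=i_t-1+\vartheta(2u_{t,i_t}/\ell)$. Then $V_0=0$, and for $t<\nu$ and $i=i_t$,
$$V_{t+1}-V_t=\vartheta(2u_{t+1,i}/\ell)-\vartheta(2u_{t,i}/\ell)\le1.$$
Let $\pi_t=\Pr_t(\|u_{t+1}\|_\infty\ge R)$. We claim that for $t<\nu$,
$$\mathbb E_t[V_{t+1}-V_t]\le\frac{Rb_t}{\zeta}+\frac{4R}{\beta}\pi_t.\tag{5}$$

If $\operatorname{fr}(u_t)<i$, coordinate $i$ does not move and (5) is trivial. Otherwise write $b=b_t$ and $p=|(P_t)_{ii}|$. By decorrelation, $u_{t+1,i}$ has the conditional law of
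$$m+\frac pb\sum_{j=1}^bZ_j,$$
where $m$ is fixed, $|m-u_{t,i}|\le2\epsilon p$, and the $Z_j$ are independent copies of $Z$.

The function $\vartheta$ is 2-Lipschitz and satisfies
$$\tfrac12\big(\vartheta(s+a)+\vartheta(s-a)\big)-\vartheta(s)\le\min\{a^2,1\}.$$
Adding the symmetric variables $Z_j$ one at a time and using (4) gives
$$\mathbb E_t[V_{t+1}-V_t]\le\min\Big\{1,\frac{(8\epsilon+4\beta)p}{\ell}\Big\}\le\min\{1,p\}.$$
This proves (5) when $p<Rb/\zeta$.

When $p\ge Rb/\zeta$, put $r=Rb/p\le\zeta$. Then
$$\Pr\big(\max_j|Z_j|\ge r\big)=1-\big(1-\min\{1,\beta/r\}\big)^b\ge\tfrac12\min\{1,\beta p/R\}.$$
On this event, condition on all magnitudes and on all signs except that of one largest $Z_j$. At least one of its two signs gives $|u_{t+1,i}|\ge R$. Therefore
$$\pi_t\ge\tfrac14\min\{1,\beta p/R\}\ge\frac{\beta}{4R}\min\{1,p\},$$
which proves (5) in the remaining case.

*Conclusion.* We have $\sum_{t<\nu}b_t\le T$ and $\mathbb E\sum_{t<\nu}\pi_t=\Pr(\|u_\nu\|_\infty\ge R)$. Summing (5) gives
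$$\mathbb EV_\nu\le\frac{N-1}{4}+\frac{N-1}{8\delta}\Pr(\|u_\nu\|_\infty\ge R).$$

Let $\mathcal E$ be the event in the first claim. Since $u_{t,N}=0$ for $t\le\nu$, on $\mathcal E$ the vector $u$ must change after reaching $u_\nu$, within the first $T$ samples. So on $\mathcal E$ neither the first nor the third stopping condition holds at $\nu$. Thus $\|u_\nu\|_\infty<R$ and $V_\nu\ge N-1$ on $\mathcal E$. As $V_\nu\ge0$ always,
$$\Pr(\mathcal E)\le\frac14+\frac{1-\Pr(\mathcal E)}{8\delta}.$$
If $\Pr(\mathcal E)>1-2\delta$, the right side is less than $1/2\le1-2\delta$, a contradiction. ∎

**Infinite complexity in expectation.** Let $\epsilon\le1\le\Delta$ and $f(x)=\psi(x-\log_2(1+\epsilon))$ on $\mathbb R$. Then $|f'(0)|=\epsilon$ and the gap is at most $\epsilon$. Add independent symmetric noise with tail $\min\{1,(\sigma/2r)^3\}$, whose variance is $3\sigma^2/4$.

Fix $s$. If almost surely no round with $P_t\ne0$ is completed within the first $s$ samples, then $y_s=0$. Otherwise let $s'\le s$ be the largest sample count at which such a round ends with positive probability. Then $y_s=y_{s'}$ almost surely. Conditionally on the start of such a round, its endpoint has a polynomial tail. Since $|f'|$ grows exponentially, $\mathbb E|f'(y_s)|=\infty$.

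## B Proof of Theorem 2

Here $\epsilon\le1\le\Delta$. Put
$$S=\sigma_1^2+(1+\sigma_2^2)\Delta\epsilon^2,\quad r=\tfrac12\ln(1+\Delta),\quad T=\Big\lceil\frac{4000\Delta^2S}{\delta\epsilon^4r^2}\Big\rceil,\quad\eta=\frac{4\Delta}{T\epsilon^2},$$
and run $x_{t+1}=x_t-\eta g_t$. We have $r^2\le\Delta$ and $2^rr^2\le e^{2r}\le2\Delta$. Since $S\ge\Delta\epsilon^2$, also $\eta\le1/(1000\Delta)$.

Let $D_t=f(x_t)-\inf f+\eta\sum_{s<t}\mu_s^2$. Let $\nu$ be the smaller of $T$ and the first $t$ with $D_t>3\Delta$. For $t<\nu$, Lemma 5(c) gives $\Lambda_t\le14\Delta$. Hence
$$\eta\sum_{t<\nu}\mu_t^2\le D_{\nu-1}+\eta(14\Delta)^2\le4\Delta.$$
It follows that $\sum_{t<\nu}\mu_t^2\le T\epsilon^2$, and by Cauchy–Schwarz that $\sum_{t<\nu}\Lambda_t\le2T$.

Define
$$Q=\eta^2\sum_{t<\nu}\Lambda_t\|g_t\|^2,\qquad Y=\eta\sum_{t<\nu}\langle\nabla f(x_t),g_t-\nabla f(x_t)\rangle.$$
By (Affine-Var) and orthogonality of martingale increments,
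$$\mathbb EQ\le\eta^2T\big(2\sigma_1^2+14(1+\sigma_2^2)\Delta\epsilon^2\big)\le14\eta^2TS,$$
$$\mathbb EY^2\le\eta^2T\epsilon^2(\sigma_1^2+196\sigma_2^2\Delta^2)\le196\eta^2T\Delta S.$$
Markov's inequality and $r^2\le\Delta$ give
$$\Pr(Q>r^2\text{ or }|Y|>\Delta)\le\frac{210\eta^2TS}{r^2}=\frac{3360\Delta^2S}{T\epsilon^4r^2}<\delta.$$

Outside this event, every step before $\nu$ has length at most $r$, because $\Lambda_t\ge1$. Summing Lemma 5(b) gives
$$D_\nu\le\Delta-Y+\tfrac12\,2^rQ\le3\Delta.$$
So $\nu=T$ and $\min_{t<T}\mu_t^2\le3\Delta/(\eta T)<\epsilon^2$. ∎

## C Proof of Theorem 3

Put
$$a=\epsilon\Big(1+\frac1K\Big),\qquad D=K-6,\qquad q=\frac1{2K+2},\qquad p=\frac q{6T}.$$
The hypotheses give $a\le1/100$, $14a\le\sigma_1$, $T\ge1$ and $1/p=12(K+1)T\le2^K$.

**The slope.** Let $\phi(0)=0$ and $\phi'(u)=\min\{1,(D+2-u)_+\}$. On $\mathbb R^2$, define
$$h(u,v)=-a\big[\phi(u)+\Psi(u-D)\Phi(v)\big].$$
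Its partial derivatives are
$$\partial_uh=-a\big[\phi'(u)+\Psi'(u-D)\Phi(v)\big],\qquad\partial_vh=-a\Psi(u-D)\Phi'(v).$$
It has the following properties.

- (H1) $h(0)=0$ and $\inf h\ge-a(D+9/2)\ge-K\epsilon=-\Delta$.
- (H2) $\|\nabla h\|\le14a$ and $\|\nabla^2h\|\le53a\le\ln2$.
- (H3) If $|v|\le1$, then $\|\nabla h\|\ge a$. Use $\partial_uh$ for $u\le D+1$ and $\partial_vh$ for $u\ge D+1$.
- (H4) If $u\le D$, then $\partial_vh=0$.

**The instances.** Write $x=(u^{(1)},v^{(1)},u^{(2)},v^{(2)})$ and $h_j(x)=h(u^{(j)},v^{(j)})$. Let
$$f_1(x)=h_1(x)+\psi(u^{(2)})+\psi(v^{(2)}).$$
Its gap is at most $\Delta$ by (H1). Its Hessian is block diagonal with norm at most $(\ln2)\Lambda$, so Lemma 5(d) gives relaxed smoothness.

Define three noise vectors:
$$n_1=\nabla h_2(x)-\nabla f_1(x),\qquad n_2=\frac{\|\nabla f_1(x)\|}{14a}\nabla h_2(x),\qquad n_3=-\nabla f_1(x).$$
The oracle adds each of $\pm n_1,\pm n_2,\pm n_3$ to $\nabla f_1(x)$ with probability $p$, and is exact otherwise. It is unbiased. By (H2), the noise has norm at most $\sigma_1+\|\nabla f_1(x)\|$, so the instance lies in $\mathcal F_{\rm aff}$. Noise $n_1$ produces the sample $\nabla h_2(x)$, and noise $n_3$ produces the sample $0$. The instance $f_2$ is obtained by exchanging the blocks.

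**Reference runs.** Reference run $j$ is the run of $A$ in which every sample equals $\nabla h_j$ at the query point. It depends only on the seed. Because $A$ is zero-respecting, it stays in block $j$. Let $\theta_j$ be the first query index in this run with $|v^{(j)}|>1$, and define
$$s_j=\min\{s:\Pr(\theta_j\le s)\ge q\}.$$
Both $\theta_j$ and $s_j$ may be infinite.

**Proof of Lemma 3.** Along reference run 1, block 2 is zero and so $\nabla f_1=\nabla h_1$. Let $s<\min\{s_1,T\}$. With probability at least $1-6pT-q=K/(K+1)$, the first $s$ samples are exact and $\theta_1>s$. On this event $y_s$ agrees with reference run 1, and (H3) gives $\|\nabla f_1(y_s)\|\ge a$. The expectation is therefore at least $aK/(K+1)=\epsilon$. ∎

**Proof of Lemma 4.** Let $s_2\le s<T$. The seeds with $\theta_2\le s$ have probability at least $q$. Fix one of them, and let $\tilde x_t=(0,0,u_t,v_t)$ be the iterates of reference run 2.

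*A substantial step far from the origin.* Let $t_1$ be the first round with $|v_{t_1}|>1$. The rounds before $t_1$ use at most $s$ samples, so $t_1<T$. By (H4) and the zero-respecting property, there is a first round $t_0<t_1$ with $u_{t_0}>D$, and $v_{t_0}=0$.

Between $t_0$ and $t_1$, the iterate moves a distance greater than 1 in fewer than $T$ rounds. Hence there is a first $\tau\in[t_0,t_1)$ with
$$\|\tilde x_{\tau+1}-\tilde x_\tau\|>1/T.$$
The steps from $t_0$ to $\tau$ have total length at most 1. Thus $u_\tau\ge K-7$ and
$$\|\nabla f_1(\tilde x_\tau)\|\ge2^{K-7}-1\ge2^{K-8}.$$

*Two scenarios.* Run $A$ on $f_1$ with the same seed, and prescribe the noise in the first $s$ samples as follows.

1. In the rounds before $\tau$, every sample has noise $n_1$.
2. In round $\tau$, every sample has noise $+n_2$ in the first scenario and $-n_2$ in the second.
3. All remaining samples have noise $n_3$.

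Each scenario has probability $p^s$. Before round $\tau$, the algorithm sees exactly the samples of reference run 2. By decorrelation, $x_\tau$, $b_\tau$ and $P_\tau$ are those of that run. After round $\tau$ all prescribed samples are zero, so $y_s=x_{\tau+1}$.

Up to sign, the two values of $y_s$ differ by
$$2P_\tau n_2=\frac{\|\nabla f_1(\tilde x_\tau)\|}{7a}(\tilde x_\tau-\tilde x_{\tau+1}).$$
This vector lies in block 2 and has norm at least $14\cdot2^{K-8}/T$. So in one of the scenarios, some coordinate of $y_s$ in block 2 has absolute value at least
$$\frac{14}{2\sqrt2}\cdot\frac{2^{K-8}}T\ge\frac{2^{K-6}}T\ge2KT,$$
where the last step uses $T^2\le2^K/(144K)$. In that scenario $\|\nabla f_1(y_s)\|\ge2^{2KT}-1$.

Averaging over the seed, and using $q\ge p\ge2^{-K}$ and $s+1\le T$,
$$\mathbb E\|\nabla f_1(y_s)\|\ge qp^s(2^{2KT}-1)\ge2^{-KT}(2^{2KT}-1)\ge1.\qquad∎$$

## D Proofs of Theorem 4 and Proposition 1

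**Proof of Theorem 4.** Put
$$L=2+4\Delta,\quad B=\sigma_1+2(1+\sigma_2)L,\quad\zeta=\frac\epsilon{10K},\quad\lambda=\frac\zeta{2LB},\quad R=K+2,$$
$$J=\Big\lceil\frac{2(K+1)}{\lambda\epsilon}\Big\rceil+1,\quad\Gamma=L\,2^{1+R+2^{R/2}},\quad n=\Big\lceil\frac{8B^2}{\zeta^2}\ln\frac{2J\Gamma}\zeta\Big\rceil.$$
Since $\zeta\le\Delta\le L\le B$, we have $\lambda B\le1$ and $n\ge2^{R/2}$.

The algorithm runs SGD with step size $\lambda/n$, in phases of $n$ rounds. It halts as soon as $\|x_t\|>R$. It also halts at the end of any phase whose sample mean $\hat g$ satisfies $\|\hat g\|\le\epsilon-3\zeta$. Halting means that all later step sizes are zero. This rule is decorrelated.

*A bound on every trajectory.* A nonzero step starts in the ball of radius $R$. There $\Lambda\le2^{R+1}L$ by Lemma 5(a, c), so samples have norm at most $2^RB$. The step has length at most $2^R/n\le2^{R/2}$. Thus $\|x_t\|\le R+2^{R/2}$ and $\mu_t\le\Gamma$ for all $t$.

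*Proper phases.* Call a phase proper if it begins, before halting, at a point $z$ with $f(z)\le f(0)$ and $\|z\|\le K+1$. Then $\Lambda(z)\le L$. Within distance 1 of $z$ we have $\Lambda\le2L$, so both the samples and the noise have norm at most $B$.

By induction, the phase stays within distance $\lambda B=\zeta/(2L)$ of $z$. It therefore stays in the ball of radius $R$, and the true gradient stays within $\zeta/2$ of $\nabla f(z)$. The phase ends at $z'=z-\lambda\hat g$.

Call a proper phase bad if its mean noise has norm greater than $\zeta/2$. By Lemma 6, the probability that one of the first $J$ phases is proper and bad is at most
$$2J\exp\Big(-\frac{n\zeta^2}{8B^2}\Big)\le\frac\zeta\Gamma.$$

*Convergence when no phase is bad.* In a proper phase that is not bad, $\|\hat g-\nabla f(z)\|\le\zeta$. If the algorithm then halts, $\|\nabla f(z')\|\le\epsilon-3\zeta/2$. If it does not, then $\|z'-z\|\ge\lambda\epsilon/2$, and Lemma 5(b) gives
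$$f(z')\le f(z)-\|z'-z\|\big(\|\hat g\|-\zeta-\zeta/4\big)\le f(z)-(\epsilon-5\zeta)\|z'-z\|.$$
The first phase is proper. The displacements of consecutive phases of the second kind sum to at most $\Delta/(\epsilon-5\zeta)\le K+1$. Hence each of them is followed by a proper phase, and there are at most $J-1$ of them. So the algorithm halts within $J$ phases, at a point with gradient norm at most $\epsilon-3\zeta/2$.

Combining the cases,
$$\mathbb E\mu_{Jn}\le\epsilon-\tfrac32\zeta+\frac\zeta\Gamma\,\Gamma<\epsilon.$$
Finally, $\epsilon=\Delta/K$ and $\zeta=\Delta/(10K^2)$. For fixed problem parameters this gives $J=O(K^4)$ and $n=O(K^42^{K/2})$. ∎

**Proof of Proposition 1.** Let $S_t=1+\sigma_1+\|g_{t-1}\|$. Use the step sizes $\eta_0=0$ and
$$\eta_t=\min\Big\{\eta,\frac{1-\sigma_2}{10S_t}\Big\},\qquad\eta=\min\Big\{\frac{\epsilon^2}{32\sigma_1^2},\frac{1-\sigma_2}{40(2+\sigma_1)}\Big\}.$$
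By (Affine-Noise), $(1-\sigma_2)\Lambda_{t-1}\le S_t\le2\sigma_1+2\Lambda_{t-1}$.

If step $t-1$ has length at most $1/2$, then $\Lambda_{t-1}/2\le\Lambda_t\le2\Lambda_{t-1}$. This gives
$$\eta_t\Lambda_t\le\tfrac15,\qquad\eta_t\|g_t\|\le\eta_t(\sigma_1+2\Lambda_t)\le\tfrac12,\qquad S_t\le4(1+\sigma_1+\mu_t).$$
By induction, these bounds hold for all $t\ge1$.

We have $\mathbb E_t\|g_t\|^2\le3\mu_t^2+2\sigma_1^2$ and $\Lambda_t\epsilon^2\le2\epsilon^2+\mu_t^2$. Lemma 5(b) yields
$$\mathbb E_tf(x_{t+1})\le f(x_t)-\eta_t\big(\tfrac7{10}\mu_t^2-\tfrac1{32}\Lambda_t\epsilon^2\big)\le f(x_t)-\tfrac12\eta_t\mu_t^2+\tfrac1{16}\eta\epsilon^2.$$
If $\mu_t\ge\epsilon/2$, the upper bound on $S_t$ gives $\eta_t\mu_t\ge\eta\epsilon/2$. Hence $\eta_t\mu_t^2\ge\frac12\eta\epsilon(\mu_t-\epsilon/2)$ in all cases, and
$$\mathbb E_tf(x_{t+1})\le f(x_t)-\tfrac14\eta\epsilon\big(\mu_t-\tfrac34\epsilon\big).$$
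Summing shows that $\frac1T\sum_{t=1}^T\mathbb E\mu_t<\epsilon$ once $T>16\Delta/(\eta\epsilon^2)$. ∎

## E Auxiliary Lemmas

The following facts are standard. We prove them because the constants matter for Theorems 3 and 4.

**Lemma 5.** *Let $f$ be $(1,1)$-smooth in the sense of Assumption 1, and let $r=\|y-x\|$.*

*(a) $\Lambda(y)\le2^{1+r}\Lambda(x)$.*

*(b) $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12 2^r\Lambda(x)r^2$. If $r\le1$, the factor $2^r$ can be omitted.*

*(c) $\Lambda(x)\le2+4(f(x)-\inf f)$.*

*(d) Conversely, any $f$ with a locally Lipschitz gradient and $\|\nabla^2f\|\le(\ln2)\Lambda$ almost everywhere is $(1,1)$-smooth.*

**Proof.** Divide the segment from $x$ to $y$ into unit pieces and one shorter piece. On each piece $\Lambda$ at most doubles, which proves (a). Adding the gradient changes over the pieces gives $\|\nabla f(y)-\nabla f(x)\|\le2^r\Lambda(x)r$, without the factor $2^r$ if $r\le1$. Integrating along the segment proves (b).

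For (c), apply (b) with $y=x-\nabla f(x)/\Lambda(x)$. This gives $f(x)-\inf f\ge\|\nabla f(x)\|^2/(2\Lambda(x))$, which is at least $\|\nabla f(x)\|/4$ when $\|\nabla f(x)\|\ge1$.

For (d), fix a unit vector $v$ and put $e(s)=\|\nabla f(x+sv)-\nabla f(x)\|$. By Fubini's theorem, for almost every $x$,
$$e(s)\le(\ln2)\int_0^s\big(\Lambda(x)+e(s')\big)\,ds'.$$
Grönwall's inequality gives $e(s)\le(2^s-1)\Lambda(x)\le s\Lambda(x)$ for $0\le s\le1$. Continuity extends this to every $x$. ∎

**Lemma 6** (Pinelis, 1994, Theorem 3.5). *If $d_1,\dots,d_n$ are martingale differences in a Euclidean space with $\|d_i\|\le B$ almost surely, then for every $r>0$,*
$$\Pr\Big(\Big\|\sum_{i=1}^nd_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2nB^2}\Big).$$

**Proof of (2).** Let $\epsilon\le1$. Use batches of size $\lceil256(1+\sigma_2^2+\sigma_1^2/\epsilon^2)\rceil$ and the update $x_{t+1}=x_t-\frac\epsilon4g_t/\|g_t\|$, with $0/0=0$. Under either noise assumption, $\mathbb E_t\|g_t-\nabla f(x_t)\|\le(\epsilon+\mu_t)/16$. Moreover,
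$$\langle\nabla f(x_t),g_t/\|g_t\|\rangle\ge\mu_t-2\|g_t-\nabla f(x_t)\|.$$
Lemma 5(b) then gives $\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\epsilon{16}(3\mu_t-\epsilon)$. After more than $8\Delta/\epsilon^2$ rounds, the average of $\mathbb E\mu_t$ is below $\epsilon$. ∎
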